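# How Many Transmissions Can Gradient Censoring Save? Exact Limits When the Server Learns From Silence

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the censored heavy ball (CHB) method of Chen, Blum and Sadler, a worker stays silent when its gradient has changed little relative to the server's last step. Under a smoothness condition this eliminates at least half of its transmissions. We determine how far such savings can go if the workers keep this rule and the server runs an arbitrary algorithm for arbitrarily many iterations. Classical oracle lower bounds do not settle the question, because a silent iteration is free and yet informative. For strongly convex quadratics with a common Hessian they in fact fail: $N$ transmissions per worker are worth exactly $2N-1$ uncensored gradients to a deterministic server. Asymptotically, half of the transmissions of the best uncensored method can therefore be eliminated, and no more. We find the exact range of censoring constants that permits this. For smooth convex objectives, $N$ transmissions are worth exactly $N$ gradients, so nothing is saved in the worst case. This bound extends to randomized servers with bounded iterates. For nonconvex objectives, deterministic servers save at most a constant factor.

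## I. Introduction

When a learning task is shared among wireless devices, uplink transmissions are often the scarcest resource. The standard model has one server and $M$ workers, which cooperate to solve

$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta)=\sum_{m=1}^M f_m(\theta), \tag{1}$$

where only worker $m$ can evaluate $f_m$. In the CHB method [1], the server takes heavy ball steps using the most recently received gradients. A worker withholds its gradient if its squared change is at most $\varepsilon_1$ times the squared length of the last step. By [1, Lemma 2], a worker with smoothness constant $L_m\le\sqrt{\varepsilon_1}$ transmits in at most half of the iterations. The best choice of $\varepsilon_1$ is left open there.

That guarantee compares CHB with heavy ball run for equally many iterations. To find the limit of the approach, one should compare the best server for censoring workers with the best uncensored method. The difficulty is that silence certifies an inequality about the current gradient at no cost. Moreover, the server controls the threshold in that inequality through its own step length, and it may collect any number of such certificates.

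### A. Prior Art

Censoring originated in distributed detection [2]. For gradient methods it was developed as lazy aggregation [3], [4] and then combined with momentum [1]. These works give upper bounds for particular servers. Lower bounds for heavy ball [5], [6] likewise concern one update rule.

Without censoring, the limits are well understood. Chebyshev iteration is optimal for quadratics [7]. Drori [8] proved that the optimized gradient method [9] is exactly optimal for smooth convex functions. Gradient descent is order-optimal for nonconvex functions [10]. Random rotations extend such bounds to randomized and finite-sum methods [10], [11]. All of these bounds charge for every query. Their hard instances also limit a censored server that stays in the span of the received gradients, but they do not cover a server that leaves the span and uses silence.

Silence is known to carry information in distributed computing [12], and event timing can defeat classical data-rate bounds in control [13]. If the worker rule is unrestricted, our question is trivial: a single worker can wait until an accurate point is broadcast. To our knowledge, no previous lower bound covers arbitrary servers for the rule of [1] or [3].

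**Our contributions.** We prove such bounds, with no limit on the number of iterations.

- For quadratics we find the exact minimax error (Theorem 1). It is strictly below the classical lower bound for every $N\ge2$. We also find the exact asymptotic rate for every $\varepsilon_1$ (Theorem 2).
- For smooth convex functions we show that Drori's exact bound survives unlimited silent iterations (Theorem 3), including for randomized servers with bounded iterates (Theorem 5).
- For nonconvex functions we obtain the optimal order (Theorem 4).

The hard functions build on [7], [8] and [10]. The new ingredient is an exchange argument, which shows that any triggered transmission can be explained by a gradient that reveals little.

**Notation.** Norms are Euclidean, $P_K$ is the orthogonal projection onto $K$, and $(t)_+=\max\{t,0\}$. We write $T_n$ for the Chebyshev polynomial of degree $n$. For $0<\mu<L$,

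$$\chi=\frac{L+\mu}{L-\mu},\qquad q(a)=\frac{\sqrt L-\sqrt a}{\sqrt L+\sqrt a},\qquad \sigma=M\sqrt{\varepsilon_1}.$$

Recall that $q(\mu)^n\le 1/T_n(\chi)\le 2q(\mu)^n$.

## II. Censoring With an Arbitrary Server

At iteration $k$ the server broadcasts $\theta^k$. At $k=1$ every worker transmits its gradient. For $k\ge2$, worker $m$ is silent if

$$\|\nabla f_m(\theta^k)-\hat g_m\|\le r^k, \tag{2}$$

where $\hat g_m$ is its last transmitted gradient. Otherwise it transmits $\nabla f_m(\theta^k)$, or equivalently the change. The **CHB threshold** is

$$r^k=\sqrt{\varepsilon_1}\,\|\theta^k-\theta^{k-1}\|. \tag{3}$$

All our upper bounds use (3). Except in Theorem 2, our lower bounds allow **free thresholds**, meaning that the server chooses any $r^k\ge0$. They therefore hold for every $\varepsilon_1$, for time-varying thresholds, and for the worker-side rule of [3].

**Definition 1.** A *server* is a deterministic map from the observed history, including silent iterations, to the next broadcast or to a final output $\bar\theta$. It has *budget $N$* on a class of problems if, on every problem in the class, it stops after finitely many iterations and at most $MN$ transmissions.

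Broadcasting a point twice makes (3) zero. The server then knows the exact gradient there, at a cost of at most one transmission per worker. Hence any uncensored method with $N$ gradient evaluations can be run with budget $N$. We call an iteration in which all workers transmit a *round*.

## III. Communication Analysis

As is usual in oracle complexity, we replace the coercivity assumption of [1] by a bound on the initial distance or gap.

**Definition 2.** We consider three classes of problems (1) with differentiable $f_m$.

- $\mathcal Q$: every $f_m$ is quadratic with Hessian $H/M$, where $\mu I\preceq H\preceq LI$, and the minimizer of $f$ satisfies $\|\theta^*\|\le R$.
- $\mathcal C$: every $f_m$ is convex, and $f$ is $L$-smooth with a minimizer $\theta^*$ of norm at most $R$.
- $\mathcal S$: $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

The class $\mathcal Q$ covers a single worker, and also least squares with shared features and private labels. There $L_m=L/M$, so the condition of [1, Lemma 2] reads $\sigma\ge L$.

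**Definition 3.** Let $\mathcal K_1,\dots,\mathcal K_N$ be families of subspaces of $\mathbb R^p$. A differentiable $h:\mathbb R^p\to\mathbb R$ has the *exchange property* if $\operatorname{span}\{\nabla h(0)\}\in\mathcal K_1$ and the following holds. Let $n<N$ and $K\in\mathcal K_n$, let $\hat x\in K$ satisfy $\hat g=\nabla h(\hat x)\in K$, and put

$$\Phi(x)=\|\nabla h(x)-\hat g\|^2-L^2\|x\|^2. \tag{4}$$

Then for every $x$ there are $x'$ and $K'\in\mathcal K_{n+1}$ such that

- (E1) $K'$ contains $K$, $x'$ and $\nabla h(x')$;
- (E2) $P_Kx'=P_Kx$ and $\|x'\|\le\|x\|$;
- (E3) $\Phi(x')\ge\Phi(x)$.

Here $K$ represents the directions known to the server. The point $x'$ reveals only $K'$. Once the saved norm is placed in an irrelevant direction of curvature $L$, it triggers a transmission whenever $x$ does.

**Lemma 1.** *Let $h$ have the exchange property, let $d\ge p+N+1$, and define $F(x,z)=h(x)+\frac L2\|z\|^2$ on $\mathbb R^p\times\mathbb R^{d-p}$. Suppose that a server with free thresholds has budget $N$ on the problems $f_m(\theta)=F(U\theta)/M$, with $U$ orthogonal. Then on one of them $U\bar\theta\in K\times\mathbb R^{d-p}$ for some $K\in\mathcal K_n$ with $n\le N$.*

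*Proof:* See Appendix A.

In the other direction, the timing of a round can be worth a second gradient.

**Lemma 2.** *Consider $\mathcal Q$ with threshold (3). Suppose that the last broadcast was the point of the latest round, and that the server knows some $u\ne0$ with $\|Hu\|\le\sigma\|u\|$. For any $v\neq0$ and $\delta>0$, it can compute both $Hv$ and $H^2v$ to within $\delta\|v\|$, using finitely many iterations and one round.*

*Proof:* See Appendix B.

**Theorem 1 (strongly convex quadratic).** *Consider servers with budget $N\ge1$ on $\mathcal Q$.*

*(a) If $d\ge3N+1$, every server with free thresholds satisfies*

$$\sup_{\mathcal Q}\|\bar\theta-\theta^*\|\ge \frac{R}{T_{2N-1}(\chi)}. \tag{5}$$

*(b) If $\sigma\ge L$, servers with threshold (3) come arbitrarily close to (5).*

*(c) If a server with free thresholds uses at most $d-N-2$ iterations, its worst-case error is at least $R/T_N(\chi)$, the error of uncensored Chebyshev iteration.*

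*Proof:* See Appendix C.

So under precisely the condition of [1, Lemma 2], the factor of two is attainable even against the optimal uncensored method, and it cannot be improved. By (c), any saving requires a number of iterations that grows with the dimension. Part (a) also holds for every larger class, such as heterogeneous quadratics or smooth strongly convex functions.

The condition on $\varepsilon_1$ can be weakened considerably.

**Theorem 2 (censoring constant).** *Let $E_N$ be the supremum over $d$ of the minimax value of $\|\bar\theta-\theta^*\|$ on $\mathcal Q$, for servers with budget $N$ and threshold (3). Let $\bar\sigma$ be the point of $[\mu,L]$ nearest to $\sigma$. Then*

$$\lim_{N\to\infty}E_N^{1/N}=\max\{q(\mu)^2,\ q(\bar\sigma)\}. \tag{6}$$

*In particular, the optimal rate $q(\mu)^2$ is attained if and only if $M\sqrt{\varepsilon_1}\ge 4\mu L^2/(L+\mu)^2$.*

*Proof:* See Appendix D.

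For general convex functions the advantage disappears. Given $N\ge1$, define $t_0=1$ and

$$t_j=\tfrac12\Big(1+\sqrt{1+4t_{j-1}^2}\Big)\ \ (0<j<N),\qquad t_N=\tfrac12\Big(1+\sqrt{1+8t_{N-1}^2}\Big).$$

**Theorem 3 (convex).** *Let $d\ge2N+2$. For every $M$, and either for free thresholds or for (3) with any $\varepsilon_1\ge0$,*

$$\min_{\text{servers with budget }N}\ \sup_{\mathcal C}\ \big(f(\bar\theta)-f(\theta^*)\big)=\frac{LR^2}{2t_N^2}. \tag{7}$$

*The uncensored optimized gradient method attains this value.*

*Proof:* See Appendix E.

**Theorem 4 (nonconvex).** *Let $d\ge2N+2$. Every server with free thresholds and budget $N$ on $\mathcal S$ satisfies*

$$\sup_{\mathcal S}\|\nabla f(\bar\theta)\|^2\ge\frac{L\Delta}{1824(N+1)}.$$

*Uncensored gradient descent achieves $2L\Delta/N$.*

*Proof:* See Appendix F.

The proofs use identical workers, but the bounds do not depend on workers transmitting together. Give each worker its own block of coordinates and its own copy of $F$, with radius $R/\sqrt M$ or gap $\Delta/M$, and run one adversary from Appendix A per worker. In $M$ times the dimension, this gives the lower bounds of Theorems 3 and 4 for servers that address workers individually, provided each worker transmits at most $N$ times.

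The usual extension to randomized methods takes a union bound over all queries, which is unavailable here. The conclusion nevertheless holds.

**Theorem 5 (randomized).** *Fix $N$, $B>0$ and $\delta\in(0,1)$, and let $d$ be sufficiently large. Consider any randomized measurable server with free thresholds whose broadcast points and output have norm at most $B$. There is a problem in $\mathcal C$ on which the following event has probability at most $\delta$: the server stops within $MN$ transmissions and*

$$f(\bar\theta)-f(\theta^*)<(1-\delta)\frac{LR^2}{2t_N^2}.$$

*The number of iterations is unrestricted.*

*Proof:* See Appendix G.

## IV. Numerical Examples

The table evaluates Theorem 1 and involves no simulation. It lists the least number of transmissions per worker that guarantees $\|\bar\theta-\theta^*\|\le10^{-6}R$ on $\mathcal Q$ in high dimension.

| $L/\mu$ | Best uncensored method | Best server for CHB workers, $\sigma\ge L$ |
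|---|---|---|
| $10^2$ | 73 | 37 |
| $10^4$ | 726 | 364 |

Several experiments in [1] take $\varepsilon_1=0.1L^2/M^2$. This value lies in the optimal range of Theorem 2 whenever $L/\mu\ge13$.

## V. Conclusion

Measured against the best uncensored method, the CHB skip rule is worth a factor of two on quadratics with a common Hessian and nothing on smooth convex functions. These are worst-case statements, compatible with the large savings observed in [1] on particular datasets. The server of Lemma 2 uses exponentially many iterations in $d$ and is meant only to establish tightness. The exact factor remains open for heterogeneous quadratics and for general strongly convex functions, as do randomized versions of Theorems 1(a) and 4.

## Appendix A: Proof of Lemma 1

Identical workers transmit together. If $\hat\theta$ is the point of the latest round, a broadcast $(\theta,r)$ triggers a round exactly when $\|\nabla F(U\theta)-\nabla F(U\hat\theta)\|>Mr$.

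As in the classical resisting oracle [7], we keep $U$ partly undecided. After $n$ rounds we hold an orthogonal $U_0$ and a subspace $V=K\times W$, with $K\in\mathcal K_n$ and $\dim W=n$. Let

$$\mathcal U=\{OU_0:\ O\text{ orthogonal and equal to the identity on }V\}.$$

We maintain two invariants:

1. Every $U\in\mathcal U$ produces the history so far.
2. $U_0\hat\theta=(\hat x,\hat z)\in V$ and $\nabla h(\hat x)\in K$.

As $U$ ranges over $\mathcal U$, the vector $U\theta$ ranges over all vectors of norm $\|\theta\|$ whose projection on $V$ is $P_VU_0\theta$.

For the first round choose $U_0\theta^1=(0,\|\theta^1\|e)$ with $e$ a unit vector, $W=\mathbb Re$, and $K=\operatorname{span}\{\nabla h(0)\}$.

Consider a later broadcast $(\theta,r)$. If no $U\in\mathcal U$ triggers a round, answer with silence and change nothing. Otherwise take a triggering $U$ and write $U\theta=(x,z)$. The budget on this problem forces $n<N$. Take $x'$ and $K'$ from Definition 3 and a unit vector $e\perp W$, and set

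$$z'=P_Wz+\big(\|z-P_Wz\|^2+\|x\|^2-\|x'\|^2\big)^{1/2}e .$$

By (E2), $(x',z')=U'\theta$ for some $U'\in\mathcal U$. Since $\hat z\in W$,

$$\|z'-\hat z\|^2=\|z-\hat z\|^2+\|x\|^2-\|x'\|^2.$$

The squared change of $\nabla F$ under $U'$ therefore exceeds that under $U$ by $\Phi(x')-\Phi(x)\ge0$. So $U'$ also triggers a round, and we answer as it does.

Replace $U_0$ by $U'$ and $V$ by $K'\times(W+\mathbb Re)$. The new $\mathcal U$ is a subset of the old one. By (E1), the new $V$ contains $(x',z')$ and $\nabla F(x',z')$, so all remaining $U$ give the same message. Both invariants persist.

The set $\mathcal U$ changes at most $N$ times. The constructed run is thus the true run for every member of the final $\mathcal U$, and so it stops. Since $\dim W<d-p$, some $U\in\mathcal U$ places the component of $U\bar\theta$ orthogonal to $V$ in $\{0\}\times W^\perp$. ∎

## Appendix B: Proof of Lemma 2

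On $\mathcal Q$, all workers are silent if $\|H(\theta^k-\hat\theta)\|\le\sigma\|\theta^k-\theta^{k-1}\|$, and all transmit otherwise.

*Testing an inequality.* To test whether $\|Hy\|\le r$, choose $y'$ with $\|y-y'\|=r/\sigma$. Choose $s$ so large that $L\|y'\|\le\sigma\|y'-su\|$. Broadcast in turn

$$\hat\theta+su,\qquad \hat\theta+y',\qquad \hat\theta+y.$$

The first two broadcasts are silent. The third is silent exactly when $\|Hy\|\le r$. In that case broadcast $\hat\theta$, which is also silent and restores the starting state. A passed test is therefore free. A failed test costs one round and reveals $Hy$.

*Searching for the first failure.* Assume $\|v\|=1$. For large $\Lambda\ge2L^2$ put

$$\Gamma(\xi)=\|H(v+\xi)\|^2-\Lambda\|\xi\|^2.$$

This concave quadratic has a maximizer $\xi^*$ with $\Lambda\xi^*=H^2(v+\xi^*)$ and $\|\xi^*\|\le2L^2/\Lambda\le1$. Moreover,

$$\tfrac\Lambda2\|\xi-\xi^*\|^2\le\Gamma(\xi^*)-\Gamma(\xi)\le\Lambda\|\xi-\xi^*\|^2. \tag{8}$$

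Fix a finite $\Lambda^{-2}$-net of the unit ball that contains $0$. Let $c$ descend through the multiples of $\Lambda^{-3}$, from a value at least $4L^2$ down to $0$. At each level, test $\|H(v+\xi)\|^2\le c+\Lambda\|\xi\|^2$ for every net point $\xi$, and stop at the first failure.

All tests pass at the top level, and the test with $c=0$ and $\xi=0$ fails. At the first failure $(c,\xi)$ the whole previous level has passed. Hence, by (8),

$$\Gamma(\xi)>c\ge\max_{\rm net}\Gamma-\Lambda^{-3}\ge\Gamma(\xi^*)-2\Lambda^{-3},$$

and so $\|\xi-\xi^*\|\le2\Lambda^{-2}$. The server knows $\xi$ and $H(v+\xi)$, and

$$\|\Lambda\xi-H^2v\|\le\frac{2+2L^4}{\Lambda},\qquad \|H(v+\xi)-Hv\|\le\frac{2L^3}{\Lambda}+\frac{2L}{\Lambda^2}.$$

Both errors are at most $\delta$ for large $\Lambda$. ∎

## Appendix C: Proof of Theorem 1

We first recall the classical Chebyshev instance. Fix a degree $D\ge1$ and $L'\in(\mu,L]$, and put $\chi'=(L'+\mu)/(L'-\mu)$. Let $\lambda_0<\dots<\lambda_D$ be the points of $[\mu,L']$ at which $T_D\big(\frac{L'+\mu-2\lambda}{L'-\mu}\big)=\pm1$, and let $l_j$ be their Lagrange basis polynomials. The numbers $l_j(0)$ alternate in sign, so interpolating this polynomial at $0$ gives $\sum_j|l_j(0)|=T_D(\chi')$. Define

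$$A=\operatorname{diag}(\lambda_j),\qquad x_j^*=R\sqrt{|l_j(0)|/T_D(\chi')},\qquad h(x)=\tfrac12(x-x^*)^\top A(x-x^*),$$

and let $b=Ax^*$. Then $\|x^*\|=R$. If $\deg P\le D$ and $P(0)=1$, the Cauchy–Schwarz inequality applied to $1=\sum_jl_j(0)P(\lambda_j)$ gives

$$\|P(A)x^*\|\ge R/T_D(\chi'). \tag{9}$$

*Part (a).* Take $D=2N-1$ and $L'<L$, so $p=2N$. Let $\mathcal K_n$ consist of the spaces

$$K=Q(A^2)^{-1}\operatorname{span}\{b,Ab,\dots,A^{2n-2}b\},\qquad Q(s)=\prod_{i=1}^{n-1}(1-\eta_is),\quad 0\le\eta_i\le L^{-2}.$$

Given $K$, $\hat x$ and $x$, let $x'$ maximize $\Phi$ on the compact set defined by (E2). Then (E3) holds. We claim that

$$(I-\eta A^2)(x'-\hat x)\in K\quad\text{for some }\eta\in[0,L^{-2}]. \tag{10}$$

If $x\in K$, then $x'=x$ and $\eta=0$ works. Otherwise the feasible set is a ball of positive radius in $P_Kx+K^\perp$. The first-order condition is

$$P_{K^\perp}\big(A^2(x'-\hat x)-L^2x'\big)=\nu P_{K^\perp}x',\qquad\nu\ge0.$$

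Since $\hat x\in K$, this gives (10) with $\eta=1/(L^2+\nu)$.

Define $K'\in\mathcal K_{n+1}$ using the polynomial $(1-\eta s)Q(s)$. It contains $K$, and by (10) it contains $x'-\hat x$ and $A(x'-\hat x)$. Hence it contains $x'$ and $\nabla h(x')=\hat g+A(x'-\hat x)$, which proves (E1).

By Lemma 1, on some problem the $x$-part of $U\bar\theta$ equals $Q(A^2)^{-1}\pi(A)b$, where $\deg Q\le N-1$ and $\deg\pi\le2N-2$. Its difference from $x^*$ is $Q(A^2)^{-1}P(A)x^*$, where

$$P(\lambda)=Q(\lambda^2)-\lambda\pi(\lambda).$$

Here $P(0)=1$ and $\deg P\le2N-1$. Since $0\prec Q(A^2)\preceq I$, the error is at least $R/T_{2N-1}(\chi')$ by (9). Let $L'\uparrow L$.

*Part (b).* The first round, at $\theta^1=0$, gives $v_0=-H\theta^*$. Write $v_j=H^jv_0$. Since $\sigma\ge L$, any $u\ne0$ serves in Lemma 2. Applying it $N-1$ times gives $v_1,\dots,v_{2N-2}$ to any prescribed accuracy, uniformly on $\mathcal Q$. Define $\pi$ by

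$$1-\lambda\pi(\lambda)=T_{2N-1}\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big)\Big/T_{2N-1}(\chi).$$

The server outputs its approximation to $-\pi(H)v_0$. The exact vector has error $\|(I-H\pi(H))\theta^*\|\le R/T_{2N-1}(\chi)$.

*Part (c).* Take $D=N$ and $L'=L$, and modify the adversary of Appendix A. After $n$ rounds use $K=\operatorname{span}\{b,\dots,A^{n-1}b\}$. At every iteration, rotate the component of the broadcast orthogonal to $V$ into a fresh $z$-direction, and add that direction to $W$. All remaining $U$ then agree on $U\theta^k\in K\times W$, and hence on the outcome of (2). If a round occurs, add $A^nb$ to $K$, which fixes the message.

There are $d-N-1$ available $z$-directions, so one is left for the output. The $x$-part of the error is $P(A)x^*$ with $\deg P\le N$ and $P(0)=1$, and (9) applies. ∎

## Appendix D: Proof of Theorem 2

*Lower bound.* Theorem 1(a) gives the term $q(\mu)^2$. If $\bar\sigma<L$, fix $a\in(\bar\sigma,L)$ and restrict to problems with $H\succeq aI$. By induction, every broadcast that differs from its predecessor triggers a round, and every repeated broadcast is silent. Deleting the repeats leaves at most $N$ iterations. Theorem 1(c), with $a$ in place of $\mu$, gives $E_N\ge Rq(a)^N$. Let $a\downarrow\bar\sigma$.

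*Upper bound.* Chebyshev iteration handles $\sigma\le\mu$, and Theorem 1(b) handles $\sigma\ge L$. Otherwise fix $a\in(\mu,\sigma)$.

The server first computes $v_0,v_1,\dots$ exactly, one per round, using $v_{j+1}=\nabla f(v_j)-v_0$. After $n+2$ rounds it can decide whether $\operatorname{span}\{v_0,\dots,v_n\}$ contains some $u\ne0$ with $\|Hu\|\le\sigma\|u\|$. Let $n\le N-2$ be the first index for which it does, or $n=N-2$ if there is none. Any remaining rounds use Lemma 2. The server then knows $v_j$ for $j\le2N-3-n$ to any accuracy. As in Theorem 1(b), it can approximately realize the error $P(H)\theta^*$ for any $P$ with $P(0)=1$ and degree at most $2N-2-n$.

Suppose $n\ge1$. Let $P_1$ be the Chebyshev polynomial of degree $n-1$ for $[a,L]$, normalized by $P_1(0)=1$. By the choice of $n$, the vector $g=P_1(H)v_0$ satisfies $\|Hg\|\ge\sigma\|g\|$. Splitting the spectrum of $H$ at $a$ gives

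$$\sigma^2\|g\|^2\le a^2\|g\|^2+L^2\big(2q(a)^{n-1}LR\big)^2.$$

Thus $\|P_1(H)\theta^*\|\le\|g\|/\mu=O(q(a)^n)$. For $n=0$ this estimate holds with $P_1=1$.

Multiply $P_1$ by the normalized Chebyshev polynomial of degree $2(N-1-n)$ for $[\mu,L]$. The error is $O\big(q(a)^nq(\mu)^{2(N-n)}\big)$, with a constant independent of $n$, $N$ and $d$. Letting $a\uparrow\sigma$ proves (6). Finally, $q(\sigma)=q(\mu)^2$ exactly at $\sigma=4\mu L^2/(L+\mu)^2$. ∎

## Appendix E: Proof of Theorem 3

With $N$ gradients the optimized gradient method has error at most $LR^2/(2t_N^2)$ [9, Theorem 2]. It remains to prove the lower bound, for which we scale to $L=1$.

Take positive numbers $\ell_j,\gamma_j$, $0\le j\le N$, with

$$\ell_j-\gamma_j^2\ge\ell_{j+1}\qquad(j<N). \tag{11}$$

On $\mathbb R^{N+1}$ define the following variant of Drori's function [8]:

$$h(x)=\max\Big\{\sum_j\big[a_j(\ell_j+\gamma_jx_j)-\tfrac12\gamma_j^2a_j^2\big]:\ a\ge0,\ \sum_ja_j\le1\Big\}.$$

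It is the conjugate of a 1-strongly convex function of $(\gamma_ja_j)_j$, so it is convex and 1-smooth. Its gradient is $g_j=\gamma_ja_j$ at the maximizer. The maximizer is characterized by the existence of a *level* $w\ge0$ with

$$\gamma_j^2a_j=(\ell_j+\gamma_jx_j-w)_+,\qquad\sum_ja_j\le1,\qquad w\Big(1-\sum_ja_j\Big)=0. \tag{12}$$

The level equals $\max\{0,\max_j(\ell_j+\gamma_jx_j-\gamma_j^2a_j)\}$, so it is a continuous function $w(x)$. By (11) and (12), $\nabla h(0)=\gamma_0e_0$.

**Lemma 3.** *Let $K$ be the coordinate subspace of a proper index set $J$, and let $\hat g\in K$ have nonnegative entries. For every $x$ there are $i\notin J$ and $x'$ satisfying (E2) and (E3) such that $x'$ and $\nabla h(x')$ are supported on $J\cup\{i\}$. If all inequalities (11) are strict and $\Phi(x')=\Phi(x)$, then $x_j=0$ and $\ell_j<w(x)$ for all $j\notin J\cup\{i\}$.*

*Proof:* Let $a$, $w$ and $g$ belong to $x$, and use primes for $x'$. Put $c_j=(\ell_j-w)/\gamma_j$, so that $g_j=(x_j+c_j)_+$. Call $j\notin J$ *engaged* if $a_j>0$ or $c_j\ge0$. If no index is engaged, $x'=P_Kx$ has the same gradient as $x$, and all claims follow for any $i\notin J$.

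Otherwise let $i$ be the smallest engaged index, and let $\bar a=\sum_{j\notin J}a_j$. An engaged $j$ satisfies $|x_j|\ge|g_j-c_j|$, and so $x_j^2-g_j^2\ge c_j^2-2a_j(\ell_j-w)$. Since $\ell_j\le\ell_i-\gamma_i^2$ for $j>i$, summing gives

$$\sum_{j\notin J}(x_j^2-g_j^2)\ge c_i^2-2\bar a(\ell_i-w)+2(\bar a-a_i)\gamma_i^2+E. \tag{13}$$

Here $E\ge0$ is the sum of $c_j^2$ over engaged $j\ne i$ and of $x_j^2$ over unengaged $j\notin J$. In both cases below, $x'$ equals $x$ on $J$ and vanishes outside $J\cup\{i\}$.

*Case 1: $w\ge\ell_i-\gamma_i^2$.* Set $x_i'=\gamma_i\bar a-c_i$. Every $j\notin J\cup\{i\}$ has $\ell_j\le w$. Thus (12) holds at $x'$ with the same level, the same weights on $J$, and $a_i'=\bar a$. Since $x_i'^2-g_i'^2=c_i^2-2\bar a(\ell_i-w)$, inequality (13) gives

$$\Phi(x')-\Phi(x)\ge E,\qquad \|x\|^2-\|x'\|^2\ge\gamma_i^2(\bar a-a_i)(2-\bar a-a_i)\ge0.$$

If (11) is strict, then $c_j<0$ for $j>i$. So $E=0$ forces every $j\notin J\cup\{i\}$ to be unengaged with $x_j=0$, which is the last claim.

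*Case 2: $s=\ell_i-\gamma_i^2-w>0$.* Raise the level to $w'=w+s$, and set

$$a_j'=(a_j-s/\gamma_j^2)_+\ \ (j\in J),\qquad a_i'=1-\sum_{j\in J}a_j',\qquad x_i'=-\gamma_i(1-a_i').$$

Every $j\notin J\cup\{i\}$ has $\ell_j\le w'$, so (12) holds at $x'$. Also $a_i'\ge\bar a\ge a_i$ and $c_i=\gamma_i+s/\gamma_i$. Hence $|x_i|\ge c_i-g_i\ge|x_i'|$, which is (E2).

For $j\in J$ we have $0\le g_j-g_j'\le s/\gamma_j$ and $\hat g_j\ge0$. Therefore

$$\sum_{j\in J}\big[(g_j'-\hat g_j)^2-(g_j-\hat g_j)^2\big]\ge-2s\sum_{j\in J}a_j\ge-2s(1-\bar a).$$

Next, $g_i'^2-x_i'^2=\gamma_i^2(2a_i'-1)$, while (13) gives

$$\sum_{j\notin J}(x_j^2-g_j^2)\ge\gamma_i^2(1-2\bar a)+2s(1-\bar a)+s^2/\gamma_i^2.$$

Adding these three relations yields $\Phi(x')-\Phi(x)\ge2\gamma_i^2(a_i'-\bar a)+s^2/\gamma_i^2>0$. ∎

So $h$ has the exchange property, with $\mathcal K_n$ the family of $n$-dimensional coordinate subspaces. Also $h\ge0$, and $h(x^*)=0$ at $x_j^*=-\ell_j/\gamma_j$. Taking $a=e_j$ and using (11) gives

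$$h(x)\ge\ell_N-\tfrac12\gamma_N^2+\gamma_jx_j\qquad\text{for every }j. \tag{14}$$

By Lemma 1, on some problem one $x$-coordinate of $U\bar\theta$ vanishes. The error is then at least $\ell_N-\gamma_N^2/2$.

Now use the parameters of [8]: $\gamma_j^2=\ell_j/(2t_j)$ and $\ell_{j+1}=\ell_j-\gamma_j^2$ for $j<N$, and $\gamma_N^2=\ell_N/t_N$. From $t_n^2-t_n=t_{n-1}^2$, induction gives $\sum_{j\le n}\ell_j^2/\gamma_j^2=4t_n^2\ell_{n+1}$ for $n<N$. From $t_N^2-t_N=2t_{N-1}^2$,

$$\|x^*\|^2=(4t_{N-1}^2+t_N)\ell_N=2t_N^2\big(\ell_N-\tfrac12\gamma_N^2\big).$$

Choosing $\ell_0$ so that $\|x^*\|=R$ proves (7). ∎

## Appendix F: Proof of Theorem 4

Let $p=N+1$, and take the function of [10],

$$h(x)=-\psi(1)\phi(x_1)+\sum_{j=2}^p\big[\psi(-x_{j-1})\phi(-x_j)-\psi(x_{j-1})\phi(x_j)\big].$$

Here $\phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, and $\psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, with $\psi=0$ otherwise. By [14, Lemma 2], $h$ is 152-smooth, $h(0)-\inf h\le12p$, $\|\nabla h\|_\infty\le23$, and $\|\nabla h(x)\|>1$ when $x_p=0$.

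The formula shows that $\partial_jh$ depends only on $x_{j-1},x_j,x_{j+1}$. It does not depend on $x_{j+1}$ if $|x_j|\le1/2$. For $j\ge2$ it vanishes if also $|x_{j-1}|\le1/2$.

We verify the exchange property for $L=152$ and $\mathcal K_n=\{\operatorname{span}(e_1,\dots,e_n)\}$. Let $x'$ keep the first $n+1$ coordinates of $x$ if $|x_{n+1}|\le1/2$, and the first $n$ otherwise, with the rest set to zero. Then (E1) and (E2) hold.

Let $\nu$ count the deleted coordinates of modulus above $1/2$. If $\nu=0$, the gradient is unchanged. Otherwise it can change only in coordinates $n$ and $n+1$ and in at most $2\nu$ later ones. So $\|\nabla h-\hat g\|^2$ falls by at most

$$46^2+(2\nu+1)23^2\le3703\nu<152^2\nu/4\le L^2(\|x\|^2-\|x'\|^2).$$

This is (E3). Lemma 1 now gives an output with $x_p=0$. For general $L$ and $\Delta$, rescale to $f(\theta)=\frac{L\lambda^2}{152}F(U\theta/\lambda)$ with $12pL\lambda^2/152=\Delta$. Then

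$$\|\nabla f(\bar\theta)\|^2>(L\lambda/152)^2=\frac{L\Delta}{1824p}.$$

For the upper bound, a gradient step of size $1/L$ lowers $f$ by at least $\|\nabla f\|^2/(2L)$. Output the point with the smallest of the $N$ observed gradients. ∎

## Appendix G: Proof of Theorem 5

We use concentration on the Stiefel manifold [15]. If $V$ is a uniformly random $D\times k$ matrix with orthonormal columns, $k<D$, and $\varphi$ is $B$-Lipschitz in the Frobenius norm, then

$$\Pr\{|\varphi(V)-\mathbb E\varphi(V)|>\eta\}\le Ce^{-cD\eta^2/B^2} \tag{15}$$

with absolute constants $C,c>0$. The next lemma replaces the union bound over queries. It adapts the idea of Milman's proof of Dvoretzky's theorem [15].

**Lemma 4.** *Fix $k$, $B$, $\eta>0$ and a compact Euclidean set $\Omega$. Let $(\omega_t,v_t)\in\Omega\times\mathbb R^D$ be a fixed finite or infinite sequence with $\|v_t\|\le B$, and put $\zeta_t=(\omega_t,V^\top v_t)$. As $D\to\infty$, the following holds with probability tending to one, uniformly in the sequence. For every $t$ and every $u\in\mathbb R^k$ with $\|u\|=\|V^\top v_t\|$, some $s\le t$ satisfies $\|\zeta_s-(\omega_t,u)\|\le8\eta$.*

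*Proof:* It suffices to treat finite sequences with a bound independent of their length. Let $Z$ be the product of $\Omega$ and the ball of radius $B$ in $\mathbb R^k$. For $\zeta\in Z$ put $X_t(\zeta)=\min_{s\le t}\|\zeta_s-\zeta\|$ and $m_t=\mathbb EX_t$. Both are 1-Lipschitz in $\zeta$ and nonincreasing in $t$, and $X_t$ is $B$-Lipschitz in $V$. By rotation invariance, $m_t(\omega,u)$ depends on $u$ only through $\|u\|$.

Fix a finite $\eta$-net of $Z$. For each net point, group the times by the value of $\lfloor m_t(\zeta)/\eta\rfloor$. This gives at most $1+\operatorname{diam}(Z)/\eta$ intervals. By (15), with probability tending to one, $|X_t-m_t|\le\eta$ at both ends of all these intervals. Monotonicity extends the bound to all $t$ with $2\eta$, and the Lipschitz property extends it to all of $Z$ with $4\eta$. Hence

$$X_t(\omega_t,u)\le m_t(\omega_t,u)+4\eta=m_t(\zeta_t)+4\eta\le X_t(\zeta_t)+8\eta=8\eta.\qquad∎$$

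*Step 1: A robust instance.* Scale to $L=1$. Build the parameters of Appendix E for radius $(1-\delta/4)R$, and then multiply every $\gamma_j$ by $1-\delta/4$. Now (11) is strict, $\|x^*\|=R$, and

$$\ell_N-\tfrac12\gamma_N^2\ge(1-\delta/2)R^2/(2t_N^2).$$

For a proper index set $J$, consider the compact set of pairs $(x,\hat g)$ with $\|x\|\le B$, $0\le\hat g_j\le\gamma_j$, and $\hat g$ supported on $J$. By Lemma 3, each pair satisfies one of the following for some $\rho_0>0$:

- (i) some $x'$ satisfying (E2) has $\Phi(x')-\Phi(x)>\rho_0$;
- (ii) for some $i\notin J$, we have $\ell_j+\gamma_j(|x_j|+\rho_0)<w(x)$ for all $j\notin J\cup\{i\}$.

Both conditions are open, and both weaken as $\rho_0$ decreases. By compactness, one $\rho_0$ serves all pairs and all $J$. Put $\tau=\rho_0/(4B)$, and on $\mathbb R^{2N+2}$ define

$$G(x,z)=h(x)+\tfrac12\sum_{l=0}^N(|z_l|-\tau)_+^2 .$$

Let $f_m(\theta)=G(U^\top\theta)/M$, where $U$ is a uniformly random $d\times(2N+2)$ matrix with orthonormal columns. This problem lies in $\mathcal C$ and has minimum value zero.

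A coordinate set $S$ has *rank $n$* if it contains $n$ coordinates of $x$ and $n$ of $z$. Write $P_S$ for its coordinate projection. Given $\rho>0$, call $y=(x,z)$ *$S$-safe* if

$$\ell_j+\gamma_j(|x_j|+\rho)<w(x)\quad\text{and}\quad|z_l|+\rho<\tau$$

for all coordinates outside $S$. For such $y$, (12) shows that $P_Sy$ is $S$-safe, that $\nabla G(y)$ is supported on $S$, and that

$$\nabla G(P_Sy+\xi)=\nabla G(y)\quad\text{if }P_S\xi=0,\ \|\xi\|_\infty\le\rho. \tag{16}$$

*Step 2: A dichotomy.* For all small $\rho$ the following holds. Let $S$ have rank $n<N$, let $\hat g$ be a gradient of $G$ supported on $S$, and let $\|y\|\le B$. Then either $y$ is $S'$-safe for some $S'\supset S$ of rank $n+1$, or there is $y'$ with

$$P_Sy'=P_Sy,\qquad\|y'\|=\|y\|,\qquad\|\nabla G(y')-\hat g\|^2\ge\|\nabla G(y)-\hat g\|^2+\rho. \tag{17}$$

To prove this, note that a coordinate $z_l$ outside $S$ contributes $\beta(z_l^2)$ to the squared distance, where $\beta(s)=(\sqrt s-\tau)_+^2$. There are three cases.

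- If (i) holds for the $x$-parts, replace $x$ by $x'$ and add $\|x\|^2-\|x'\|^2$ to one such $z_l^2$. Since $s-2\tau\sqrt s\le\beta(s)\le s$, the gain is at least $\rho_0-2\tau B=\rho_0/2$.
- If two such coordinates have modulus at least $0.9\tau$, merge their squares into one coordinate. The derivative $\beta'(s)=(1-\tau/\sqrt s)_+$ is nondecreasing, and strictly increasing beyond $\tau^2$. So the gain is positive, and by compactness it is at least some $\rho_1>0$.
- Otherwise (ii) holds and at most one such coordinate has modulus at least $0.9\tau$. Then $y$ is $S'$-safe for a suitable $S'$.

Thus any $\rho\le\min\{\rho_0/2,\rho_1,\tau/10\}$ works. Decrease $\rho$ so that $\rho\max_j\gamma_j\le\delta R^2/(4t_N^2)$ and so that $\nabla G(y)=\gamma_0e_0$ for $\|y\|_\infty\le\rho$. The latter is possible because (11) is strict.

*Step 3: Simulated runs.* Fix the server's random seed. Treat the identical workers as one worker holding $f$, and write $r$ for $M$ times the threshold.

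For each nested sequence $S_1\subset\dots\subset S_N$ of ranks $1,\dots,N$, with the coordinate $x_0$ in $S_1$, define a simulated run. Its first message is $\gamma_0Ue_0$. Message $n+1$ is sent at the first later broadcast $(\theta,r)$ for which $y=P_{S_{n+1}}U^\top\theta$ is $S_{n+1}$-safe and $U\nabla G(y)$ differs from message $n$ by more than $r$. The message is $U\nabla G(y)$.

The *plan* after message $n$ is the list $(\theta_t,r_t)$ of broadcasts that would follow under permanent silence, together with the output if the list is finite. The simulated history through message $n$, and hence this plan, depend only on the columns of $U$ in $S_n$. Given those columns, the others are uniform in their orthogonal complement.

Choose $\eta>0$ with $16\eta<\min\{1,\rho/(4B)\}$. There are finitely many nested sequences. So for large $d$, by (15) and Lemma 4, with probability at least $1-\delta$ we have $\|U^\top\theta^1\|_\infty\le\rho$, and every simulated message $n$ that is sent satisfies:

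- (A) Its broadcast point, and the output of its plan if there is one, have inner product at most $\rho$ in modulus with each column outside $S_n$.
- (B) Its plan satisfies the conclusion of Lemma 4, with $V$ the columns outside $S_n$, $v_t$ the component of $\theta_t$ orthogonal to the columns in $S_n$, and $\omega_t=(P_{S_n}U^\top\theta_t,\min\{r_t,2B+1\})$.

*Step 4: The true run is simulated.* On this event we show that, for $n\le N$, the true run through round $n$ agrees with some simulated run. This holds for $n=1$. Assume it for some $n<N$, and suppose that the next true round occurs at position $t$ of the plan.

Let $U\hat g$ be the last message, $y_s=U^\top\theta_s$, and $e(y)=\|\nabla G(y)-\hat g\|$. On the ball of radius $B$, the function $e$ is 1-Lipschitz and at most $2B$. In particular $r_t<e(y_t)\le2B$.

Suppose that (17) holds for $y_t$. Then $e(y')\ge e(y_t)+\rho/(4B)$. By (B), some $s\le t$ has $\|y_s-y'\|\le8\eta$ and $r_s\le r_t+8\eta$. Hence

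$$e(y_s)>e(y_t)+8\eta>r_s.$$

So $s\ne t$, and a round would have occurred earlier. This is a contradiction.

Therefore $y_t$ is $S'$-safe for some $S'\supset S$ of rank $n+1$, where $S=S_n$. By (16), the simulation with $S_{n+1}=S'$ sends its next message at some position $s\le t$. By (A) and (16), that message is the true gradient at $\theta_s$, so the true run also transmits at $s$. Thus $s=t$ and the messages agree, which completes the induction.

If the server stops within $N$ rounds, (A) gives an $x$-coordinate of $U^\top\bar\theta$ of modulus at most $\rho$. By (14), $f(\bar\theta)\ge(1-\delta)R^2/(2t_N^2)$. The probability bound is uniform in the seed, so averaging yields a fixed $U$ as claimed. ∎
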